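# Multi-Stage Reduced Rank Learning with One Sample per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning often relies on a weight matrix of low rank. A $d\times m$ matrix of rank $r$ has $D=r(d+m-r)$ free parameters, but trace norm minimization needs up to $3D$ Gaussian measurements to recover it. Capped trace norms and multi-stage algorithms were proposed to narrow the gap between the trace norm and the rank. We show that the whole gap can be closed in polynomial time. For every $\varepsilon>0$, a CAlibrated MUlti-Stage (CAMUS) method recovers a large rank-$r$ matrix exactly from $(1+\varepsilon)D$ Gaussian measurements, whereas fewer than $D$ cannot identify it. This holds for every rank, every aspect ratio, and every spectrum with condition number up to $e^{cD}$. With noise, the error matches that of an oracle that knows the tangent space, including the leading constant. In multi-task regression with $n$ samples per task, the same method has average relative excess risk essentially at most $D/(mn)$, with no task diversity assumption. The proof rests on a new denoising theorem: singular value shrinkage estimates every rank-$r$ matrix in unit Gaussian noise with risk at most $(1+o(1))D$.

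## Introduction

Multi-task learning (MTL) trains related predictors together, so that each task benefits from the data of the others. A standard way to relate the tasks is to require that their weight vectors form a matrix of low rank. Rank minimization is intractable in general, so the rank is usually replaced by the trace norm (Argyriou, Evgeniou, and Pontil 2008; Recht, Fazel, and Parrilo 2010).

The trace norm shrinks large singular values along with small ones, and under Gaussian measurements the price is known exactly. Rank minimization identifies a matrix once the number of measurements exceeds its number $D$ of free parameters (Eldar, Needell, and Plan 2012). Trace norm minimization has a higher threshold, which approaches $3D$ for square matrices of small relative rank (Amelunxen et al. 2014).

Han and Zhang (2016) addressed this bias with RAMUSA, a multi-stage method whose capped trace norm leaves large singular values unshrunk. Their error bound decreases geometrically over the stages under a restricted eigenvalue assumption. It does not say how many samples the stages save, and the assumption fails when the tasks have fewer samples than features. A basic question remains: how close to rank minimization can an efficient multi-stage method get?

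In this paper, we show that it can get arbitrarily close. Each stage of our method turns the regression data into a Gaussian denoising problem and combines several trace norm estimates for that problem. With $n$ noiseless measurements, a stage multiplies the squared error by at most about $D/n$, so the error contracts as soon as $n$ exceeds $D$. One convex subproblem of RAMUSA then removes the remaining error. To our knowledge, this is the first proof that a polynomial-time method reaches the threshold $D$ for general spectra and ranks.

## The Model

Table 1 collects the notation. The true weight matrix $\bar W\in\mathbb R^{d\times m}$ has one column per task and rank at most $r$, where $1\le r\le\min(d,m)$. Its columns are partitioned into $b$ groups. For each group $g$ we observe

$$y_{gj}=\langle X_{gj},\bar W_g\rangle+e_{gj},\qquad j=1,\dots,n. \tag{1}$$

The case $b=m$ is multi-task regression with $n$ samples per task. The case $b=1$ is trace regression, where each measurement involves the whole matrix.

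**Table 1: Notation.**

| Notation | Description |
|---|---|
| $p$ | $\max(d,m)$ |
| $D$ | $r(d+m-r)$, so that $rp\le D\le p^2$ |
| $W_g$ | The columns of $W$ in group $g$ |
| $s_i(W)$ | The $i$-th largest singular value of $W$ |
| $\lVert\cdot\rVert_F,\ \lVert\cdot\rVert_*,\ \lVert\cdot\rVert$ | The Frobenius, trace, and operator (or Euclidean) norms |
| $f[Y]$ | $Y$ with each singular value $s$ replaced by $\sqrt p\,f(s/\sqrt p)$ |
| $\mathcal F_J$ | The $J$-Lipschitz piecewise linear functions on $[0,\infty)$ with $f(0)=0$ and knots $1/J,2/J,\dots,J$ |

For $j=0,\dots,J^2$, define the trace norm estimate

$$S_j(Y)=\arg\min_W\ \tfrac12\|W-Y\|_F^2+\tfrac{j\sqrt p}{J}\|W\|_* ,$$

which soft-thresholds the singular values of $Y$. The linear span $\mathcal S(Y)$ of these matrices contains $f[Y]$ for every $f\in\mathcal F_J$. In particular, it contains estimates that remove small singular values and keep large ones intact, as a capped trace norm does.

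## The Multi-Stage Algorithm

We split the data of each group into three parts of sizes $n_1=n-2n_2$ and $n_2=n_3=\lfloor\alpha n\rfloor$, where $\alpha$ is a small constant. Part $k$ has labels $y_g^k$ and design matrix $A_g^k$, which acts on the vectorization of $W_g$. We identify matrices with their vectorizations.

**Algorithm 1: The CAMUS method**

*Input:* the data, $\alpha$, $J$, and the number of stages $L$. *Output:* $\hat W^{(0)},\dots,\hat W^{(L)}$.

Set $\hat W^{(0)}=0$. For $l=0,\dots,L-1$, perform steps 1–3 for each group $g$, and then step 4.

1. Apply the Gram–Schmidt process to the residuals $y_g^1-A_g^1\hat W_g^{(t)}$, $t=0,\dots,l$, skipping dependent vectors. Call the result $u_1,u_2,\dots$. Obtain $u_1',u_2',\dots$ in the same way from part 2.
2. Set $a_s=\langle y_g^2-A_g^2\hat W_g^{(l)},u_s'\rangle/\sqrt{n_2}$. Let $\tau_g$ be $\|a\|/\sqrt{n_1}$ rounded up to an integer power of $1+1/p$.
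3. Set $Y_g=\tau_g^{-1}\big(\hat W_g^{(l)}+n_1^{-1/2}(A_g^1)^T\sum_s a_su_s\big)$.
4. With $Y=[Y_1,\dots,Y_b]$, compute
$$M=\arg\min_{M\in\mathcal S(Y)}\ \sum_g\|y_g^3/\tau_g-A_g^3M_g\|^2,$$
and set $\hat W_g^{(l+1)}=\tau_gM_g$.

The residual on part 1 is distorted because the estimate was fitted to that part. Steps 1 and 2 calibrate it by replacing its Gram–Schmidt coordinates with those measured on part 2. As a result, $Y$ is close to a rank-$r$ matrix plus standard Gaussian noise, although all stages use the same data.

A stage costs one singular value decomposition, $O(J^2)$ products with the designs, a Gram–Schmidt update, and a least squares fit with $J^2+1$ unknowns. Its steps use neither $r$ nor the noise level.

For exact recovery with $b=1$, we add a final stage. Let $\hat U,\hat V$ hold the top $r$ singular vectors of $\hat W^{(L)}$, and let $(A,y)$ be the full noiseless data. We solve

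$$\min_W\ \|W\|_*-\operatorname{tr}(\hat U^TW\hat V)\quad\text{subject to}\quad AW=y. \tag{2}$$

This is the equality-constrained form of the convex subproblem of Han and Zhang (2016), which comes from the truncated trace norm (Hu et al. 2013).

## Theoretical Analysis

We first bound the error of the inner denoising problem, then that of one stage, and finally that of the whole method. All proofs are in the supplementary material.

### Setup

The matrix $\bar W$ is fixed. The entries of all $X_{gj}$ are $\mathcal N(0,1)$, the noises $e_{gj}$ are $\mathcal N(0,\sigma^2)$, and all of these are independent. We write $\Delta^{(l)}=\bar W-\hat W^{(l)}$.

**Assumption 1.** $\sigma>0$ and $\|\bar W\|_F\le e^D\sigma$.

This only excludes exponentially large signal-to-noise ratios. It can be enforced by adding exponentially small noise to the labels, as we do in Theorem 4.

### Estimation Error Bounds

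**Theorem 1.** *For every $\alpha>0$ there is an integer $J$ with the following property. If $p\ge J$, $W$ has rank at most $r$, and $Z$ has independent $\mathcal N(0,1)$ entries, then some $f\in\mathcal F_J$ satisfies*

$$\mathbb E\|f[W+Z]-W\|_F^2\le(1+\alpha)D .$$

The number $D$ is the expected energy of the noise in a tangent space of the rank-$r$ matrices. Theorem 1 says that no spectrum costs more, even when $r$ is proportional to $p$ and the signal lies inside the noise spectrum. The function $f$ may depend on $W$; step 4 finds an essentially equally good one from the data.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $\alpha$, $J$ and $c>0$ with the following property. Suppose that Assumption 1 holds, $bn\ge D$, $L\ge1$, and $L+\log p\le cD/b$. Then, with probability at least $1-e^{-cD/b}$, every stage $l<L$ satisfies*

$$\sum_{g=1}^b\frac{\|\Delta_g^{(l+1)}\|_F^2}{\|\Delta_g^{(l)}\|_F^2+\sigma^2}\le(1+\delta)\frac Dn . \tag{3}$$

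**Theorem 3.** *Let $q=(1+\delta)D/(bn)$. On the event of Theorem 2, the following bounds hold.*

*(a) In trace regression, if $q<1$, then*

$$\|\hat W^{(L)}-\bar W\|_F^2\le q^L\|\bar W\|_F^2+\frac{q}{1-q}\,\sigma^2. \tag{4}$$

*(b) In multi-task regression,*

$$\frac1{Lm}\sum_{l=0}^{L-1}\sum_{i=1}^m\frac{\|\Delta_i^{(l)}\|^2}{\|\Delta_i^{(l)}\|^2+\sigma^2}\le q+\frac1L\log\Big(1+\frac{\|\bar W\|_F^2}{m\sigma^2}\Big). \tag{5}$$

An oracle that knows the tangent space at $\bar W$ and runs least squares on it has risk $\sigma^2D/(n-D-1)$. The last term of (4) tends to $\sigma^2D/(n-D)$ as $\delta\to0$, so the leading constants agree.

Each ratio in (5) is the excess risk of a task divided by its prediction risk. If the right-hand side is at most $1-2\zeta$, then at some stage at least $\zeta m$ tasks have prediction risk at most $\sigma^2/\zeta$. The bound can therefore be informative as soon as $mn$ exceeds $D$. No such guarantee is possible for every task, since one task may have a direction of its own.

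**Theorem 4.** *For every $\varepsilon\in(0,1]$ there are $c>0$ and $p_0$ with the following property. Let $b=1$, $\sigma=0$, $p\ge p_0$, and*

$$n\ge(1+\varepsilon)\,r(d+m-r).$$

*Let $\bar W$ have rank $r$ and condition number $\kappa=s_1(\bar W)/s_r(\bar W)\le e^{cD}$. Set one label $y_0$ aside and add independent $\mathcal N(0,e^{-D}y_0^2)$ noise to the others. Run Algorithm 1 on these, with the parameters for $\delta=\varepsilon/3$ and $L=\lceil24\varepsilon^{-1}\log(p\kappa)\rceil$. Then, with probability at least $1-e^{-cD}$, the unique solution of (2) is $\bar W$.*

The threshold is optimal. The rank-$r$ matrices form a manifold of dimension $D$, so for $n<D$ almost every one of them shares its measurements with infinitely many others.

## Related Work

The closest work is that of Romanov and Gavish (2018). They combine approximate message passing (AMP) with the optimal fixed-rank shrinker of Gavish and Donoho (2017), and report numerical phase transitions near $D$. Maillard et al. (2024) derive the parameter-counting threshold for a known Wishart prior, using methods from statistical physics. Theorem 4 proves that this threshold is attained efficiently without a prior.

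The principle that denoising risk determines a recovery threshold is due to Donoho, Johnstone, and Montanari (2013). Berthier, Montanari, and Nguyen (2020) justify the AMP recursion for non-separable denoisers, for a fixed number of iterations and with $n$ proportional to the ambient dimension. Our calibration plays the role of the Onsager correction in AMP, and its analysis uses Gaussian conditioning (Bolthausen 2014; Bayati and Montanari 2011). In trace regression it stays valid for $\Theta(D)$ stages and for $n\ll dm$.

The shrinkers in our proof are known. For small rank we use that of Gavish and Donoho (2017), whose results cover Theorem 1 for a fixed rank and spectrum. For proportional rank we use a smoothed rotationally invariant estimator (Troiani et al. 2022). What is new is the bound $D$ on the risk for all ranks and spectra. Its key step, Lemma 2, was suggested by Voiculescu's (1993) expression of free Fisher information as the integral of a cubed density.

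For multi-task regression with few samples per task, Tripuraneni, Jin, and Jordan (2021) and Boursier, Konobeev, and Flammarion (2022) give bounds up to constant or larger factors. They assume task diversity or bounded task norms.

## Conclusion and Future Work

We proved that, under Gaussian measurements, a polynomial-time multi-stage method needs asymptotically no more samples than rank minimization. Our constant $J$ comes from a compactness argument and is not explicit, and we have not tested the method experimentally. It remains open whether RAMUSA itself, started from the trace norm solution, reaches the same threshold, and whether the results extend to non-Gaussian designs.

## Supplementary Material

### Preliminaries

We use Gaussian concentration, Dudley's inequality, and the standard bounds on extreme singular values of Gaussian matrices (Vershynin 2018). We also use three facts, stated for $d\ge m$.

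**(F1)** If $f$ is real and Lipschitz with $f(0)=0$, then $\|f[Y]-f[Y']\|_F\le\operatorname{Lip}(f)\|Y-Y'\|_F$ (Andersson, Carlsson, and Perfekt 2016).

**(F2)** Let $f$ also be $C^1$, and put $x_i=s_i(W+Z)/\sqrt d$. Stein's formula (Candès, Sing-Long, and Trzasko 2013) gives

$$R(f):=\mathbb E\|f[W+Z]-W\|_F^2=-dm+d\,\mathbb E\sum_i(x_i-f(x_i))^2+2\,\mathbb E\operatorname{div}f,$$

$$\operatorname{div}f=\sum_if'(x_i)+(d-m)\sum_i\frac{f(x_i)}{x_i}+\sum_{i\ne j}\partial f(x_i,x_j).$$

Here

$$\partial f(x,x')=\frac{xf(x)-x'f(x')}{x^2-x'^2}=\frac12\left[\frac{f(x)-f(x')}{x-x'}+\frac{f(x)+f(x')}{x+x'}\right],$$

extended by continuity. Note that $|\partial f|\le\operatorname{Lip}(f)$.

**(F3)** If $d\to\infty$ and $m/d\to\beta\in[0,1]$, then $d^{-1}\sum_i\delta_{s_i(Z)/\sqrt d}$ converges weakly in probability to the Marchenko–Pastur singular value measure $\pi_\beta$ of mass $\beta$. For $x>1+\sqrt\beta$,

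$$\frac{1-\beta}x+\int\frac{2x\,d\pi_\beta(t)}{x^2-t^2}=x-\eta(x),\qquad \eta(x)=\sqrt{x^2-2(1+\beta)+\frac{(1-\beta)^2}{x^2}}.$$

**Lemma 1.** *If $W$ has rank at most $r$, then*

$$\mathbb E\sum_{i>r}s_i(W+Z)^2\le(d-r)(m-r),\qquad \mathbb E\sum_{i\le r}s_i(W+Z)^2\ge\|W\|_F^2+D.$$

*Proof.* After a rotation, the last $m-r$ columns of $W$ vanish. Project $W+Z$ onto the span of its first $r$ columns. This is a rank-$r$ approximation, and by independence of the columns its expected squared error is $(d-r)(m-r)$. The Eckart–Young theorem gives the first bound. The second follows from $\mathbb E\|W+Z\|_F^2=\|W\|_F^2+dm$. ∎

For $h>0$ and a finite measure $\mu$ on $[0,\infty)$, define

$$k(x)=\frac{x}{x^2+h^2},\qquad \xi_\mu(x)=\int[k(x-x')+k(x+x')]\,d\mu(x'),\qquad N(\mu)=\int\xi_\mu^2\,d\mu .$$

**Lemma 2.** *If $0\le\nu\le\mu$, then $N(\nu)\le N(\mu)\le\iint\partial\xi_\mu\,d\mu\,d\mu$.*

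*Proof.* Let $\tilde\mu$ be $\mu$ plus its reflection about zero, so that $\xi_\mu=k*\tilde\mu$. Triple integrals are over $(x_1,x_2,x_3)$ with respect to $\tilde\mu^{\otimes3}$. Put

$$t_1=x_1-x_2,\quad t_2=x_2-x_3,\quad t_3=x_3-x_1,\quad S=\sum_it_i^2,\quad \Pi=\prod_i(t_i^2+h^2).$$

Then $\sum_it_i=0$ and $\sum_{i<j}t_it_j=-S/2$. Averaging over cyclic permutations gives

$$2N(\mu)=\iiint\frac{-t_1t_3(t_2^2+h^2)}{\Pi}=\iiint\frac{h^2S}{6\Pi}. \tag{6}$$

The last integrand is nonnegative, which proves the first inequality.

Next, $\frac{k(s)-k(t)}{s-t}=\frac{h^2-st}{(s^2+h^2)(t^2+h^2)}$. The same averaging gives

$$4\iint\partial\xi_\mu\,d\mu\,d\mu=\iiint\frac{(h^2+t_2t_3)(t_1^2+h^2)}{\Pi}=\iiint\frac{h^4+h^2S/6}{\Pi}. \tag{7}$$

Let $T$ be the integral operator on complex $L^2(\tilde\mu)$ with kernel

$$\frac1{h-\mathrm i(x-x')}=\int_0^\infty e^{-hs}e^{\mathrm is(x-x')}\,ds .$$

Both $T$ and the operator $\bar T$ with the conjugate kernel are Hilbert–Schmidt and positive semidefinite. Therefore

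$$0\le\operatorname{tr}(T^2\bar T)=\operatorname{Re}\iiint\frac{(h+\mathrm it_1)(h+\mathrm it_2)(h-\mathrm it_3)}{\Pi}=\iiint\frac{h^3-hS/6}{\Pi}.$$

Hence (7) is at least twice (6). ∎

### Proof of Theorem 1

By transposition, assume $d\ge m$. If the theorem fails, there is a counterexample with $d\ge J$ for every $J$. Pass to a subsequence on which $m/d\to\beta$ and $r/d\to\omega$. We will find a fixed smooth Lipschitz $f$, with $f(0)=0$ and $f(x)-x\to0$ at infinity, such that along a further subsequence

$$\limsup R(f)/D\le1+\alpha/2. \tag{8}$$

If $\omega=0$, this $f$ will vanish on a neighborhood of $[0,1+\sqrt\beta]$.

To see that this suffices, let $f_J$ interpolate $f$ at $0,1/J,\dots,J$ and have slope one afterwards. Then $f_J\to f$ uniformly, and $f_J\in\mathcal F_J$ for large $J$. The expected number of $i$ with $f_J(x_i)\ne f(x_i)$ is $O(r)$. For $\omega>0$ this holds because $m=O(r)$. For $\omega=0$ it follows from $x_{r+1}\le\|Z\|/\sqrt d$ and the exponential tail of $\|Z\|$. Thus

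$$\mathbb E\|f_J[W+Z]-f[W+Z]\|_F^2=o(rd)=o(D),$$

and (8) contradicts the choice of the counterexamples.

**Case $\omega=0$.** Here $D=(1+\beta+o(1))rd$. Fix $h>0$ and put $x_*=1+\sqrt\beta+2h$. Let $f=\chi\eta$, where the smooth cutoff $\chi$ takes values in $[0,1]$, vanishes below $x_*-h$, and equals one above $x_*$.

Outside an event of probability $e^{-\Omega(d)}$, all $x_j$ with $j>r$ lie below $x_*-3h/2$. Then

$$\operatorname{div}f=\sum_{i\le r}\frac{f(x_i)}{x_i}\Big[d-m+\sum_{j>r}\frac{2x_i^2}{x_i^2-x_j^2}\Big]+O(r^2).$$

By interlacing, $d^{-1}\sum_{j>r}\delta_{x_j}$ converges to $\pi_\beta$. The functions $t\mapsto2x^2/(x^2-t^2)$ with $x\ge x_*-h$ are uniformly bounded and equicontinuous on $[0,x_*-3h/2]$. Also, $f(x)/x$ is bounded, and $\operatorname{div}f=O(dm)$ always. So (F3) yields

$$\mathbb E\operatorname{div}f=d\,\mathbb E\sum_{i\le r}f(x_i)\big(x_i-\eta(x_i)\big)+o(rd).$$

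Insert this in (F2) and use $d\,\mathbb E\sum_ix_i^2=\|W\|_F^2+dm$. We obtain

$$R(f)=\|W\|_F^2-d\,\mathbb E\sum_{i\le r}\psi(x_i)+o(rd),\qquad \psi=(2\chi-\chi^2)\eta^2 .$$

For all $x\ge0$ we have $\psi(x)\ge x^2-2(1+\beta)-\eta(x_*)^2$. Indeed, above $x_*$ we have $\psi=\eta^2$, and below $x_*$ the right-hand side is nonpositive. Lemma 1 now gives

$$R(f)\le-D+rd\big[2(1+\beta)+\eta(x_*)^2\big]+o(rd)=D+rd\,\eta(x_*)^2+o(rd).$$

Since $\eta(x_*)\to0$ as $h\to0$, (8) follows.

**Case $\omega>0$.** Put $\gamma=1-\beta$ and $w=\beta-\omega$. Let

$$\mu_d=\frac1d\sum_{i\le m}\delta_{x_i},\qquad \nu_d=\frac1d\sum_{i>r}\delta_{x_i}.$$

By Lemma 1, the measures $\mathbb E\nu_d$ are tight. Along a subsequence, $\mathbb E\mu_d\to\mu$ vaguely on $[0,\infty)$ and $\mathbb E\nu_d\to\nu$ weakly, with

$$\nu\le\mu,\qquad \nu([0,\infty))=w,\qquad \int x^2\,d\nu\le(\gamma+w)w. \tag{9}$$

Gaussian concentration of Lipschitz linear statistics shows that $\mu_d\to\mu$ vaguely in probability.

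Call $\xi$ a test function if it is odd and smooth, and both $\xi$ and $\xi'$ vanish at infinity. Then $\xi^2$, $\xi(x)/x$ and $\partial\xi$ are continuous and vanish at infinity. For $f(x)=x-\xi(x)$, (F2) therefore gives $R(f)/d^2\to\beta-Q(\xi)$, where

$$Q(\xi)=2\gamma\int\frac{\xi(x)}x\,d\mu+2\iint\partial\xi\,d\mu\,d\mu-\int\xi^2\,d\mu .$$

Since $D/d^2\to\beta-(\gamma+w)w>0$, it suffices to prove that $\sup_\xi Q(\xi)\ge(\gamma+w)w$.

We need two properties of $\mu$.

*The measure $\mu$ has no atoms.* Given $x_0$, take test functions with Lipschitz constant $t$, slope $t$ at $x_0$, and supports shrinking to $\{\pm x_0\}$. By dominated convergence, $Q$ tends to a limit of at least $t\,\mu(\{x_0\})^2$. But $Q\le\beta$ because risks are nonnegative, and $t$ is arbitrary.

*If $\gamma>0$, then $\int x^{-2}d\mu<\infty$.* The integral $\int x^{-2}d\mu_d=\sum_is_i(W+Z)^{-2}$ is the sum of the inverse squared distances from each column of $W+Z$ to the span of the others. Given the other columns, each squared distance is noncentral chi-square with $d-m+1$ degrees of freedom. So the sum has mean at most $m/(d-m-1)$, which is bounded.

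In what follows, terms with a factor $\gamma$ are omitted when $\gamma=0$. Take the test function $\xi=\gamma k+\xi_\mu$. Expanding gives

$$Q(\xi)=\gamma^2\!\int\Big(\frac{2k}x-k^2\Big)d\mu+\Big[2\!\iint\partial\xi_\mu\,d\mu\,d\mu-N(\mu)\Big]+2\gamma\!\iint\partial k\,d\mu\,d\mu+2\gamma\!\int\Big(\frac1x-k\Big)\xi_\mu\,d\mu .$$

We bound the four terms in turn.

- The first is at least $\gamma^2\int k^2d\mu$, since $k\le1/x$.
- The second is at least $N(\mu)$, by Lemma 2.
- The third is nonnegative, since $xk(x)$ is increasing.
- The fourth is at least $-\epsilon_h(1+N(\mu))$, where $\epsilon_h=\gamma\|1/x-k\|_{L^2(\mu)}\to0$ as $h\to0$.

Using $\nu\le\mu$ and Lemma 2 again, we get, as $h\to0$,

$$Q(\xi)\ge(1-o(1))\Big[\int\frac{\gamma^2}{x^2}\,d\nu+N(\nu)\Big]-o(1). \tag{10}$$

Integrating $(\gamma/x+\xi_\nu-x)^2\ge0$ against $\nu$ shows that the bracket is at least

$$2\gamma w+2\int x\,\xi_\nu\,d\nu-\int x^2d\nu-2\gamma\int\frac{\xi_\nu}x\,d\nu. \tag{11}$$

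As $\nu$ has no atoms, symmetrization and dominated convergence give

$$\int x\,\xi_\nu\,d\nu=\frac14\iint\frac{(x-x')^2}{(x-x')^2+h^2}\,d\tilde\nu\,d\tilde\nu\to w^2,$$

$$\gamma\int\frac{\xi_\nu}x\,d\nu=\gamma\iint\frac{2h^2\,d\nu\,d\nu}{((x-x')^2+h^2)((x+x')^2+h^2)}\to0 .$$

In the second line the integrand is dominated by $2/x^2$. Combining (9)–(11) gives $\liminf_{h\to0}Q(\xi)\ge(\gamma+w)w$. ∎

### Proof of Theorem 2

Choose $\alpha<1/4$ with $(1+2\alpha)^2\le(1+\delta)(1-\alpha)(1-2\alpha)$, and take $J$ from Theorem 1. Put $K=c_1D/b$, where $c_1>0$ is small in terms of $\alpha$ and $J$. Note that $K\le c_1n$. If $c$ is small enough, the hypotheses make $p$, $n$ and $K/\log p$ as large as we need, and give $K\ge1+L(J^2+1)$. Below, $C$ denotes absolute constants.

**Step 1: exposing the designs.** Fix a group and drop its index. Append the noise vector divided by $\sigma$ to $A^k$ as an extra column. This gives a standard Gaussian matrix $B^k$. The residual on part $k$ at stage $l$ is $B^kz_l$, where

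$$z_l=(\Delta_g^{(l)},\sigma),\qquad \rho_l^2:=\|z_l\|^2=\|\Delta_g^{(l)}\|_F^2+\sigma^2 .$$

Let $v_1,v_2,\dots$ be the Gram–Schmidt vectors of $z_0,z_1,\dots$. We reveal the matrices of all groups in the order in which the algorithm uses them:

- for each new $v_s$, reveal $B^1v_s$, then $(B^1)^Tu_s$, then $B^2v_s$;
- in step 4, reveal $B^3$ on $(\bar W_g,\sigma)$ and on the vectors $(S_j(Y)_g,0)$.

Each query is determined by earlier answers. By rotation invariance and induction, the unrevealed blocks of all these matrices remain independent and standard Gaussian given the past.

In particular, the component of $B^1v_s$ orthogonal to $u_1,\dots,u_{s-1}$ is a fresh Gaussian vector. Its direction is $u_s$, and its length $\chi_s$ is a chi variable with $n_1-s+1$ degrees of freedom. The same holds on part 2, so almost surely the three Gram–Schmidt processes skip the same stages.

For $j<s$, the vector $B^1v_j$ lies in the span of $u_1,\dots,u_j$. Hence $(B^1)^Tu_s$ is orthogonal to $v_1,\dots,v_{s-1}$. Its component along $v_s$ is $\chi_s$, and its remaining part is fresh Gaussian. Completing that part with auxiliary independent standard normals $\Gamma_{js}$, we can write

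$$(B^1)^Tu_s=\chi_sv_s+\mathbf g_s-\sum_{j\le s}\Gamma_{js}v_j. \tag{12}$$

Each $\mathbf g_s$ is standard Gaussian given the past. So these vectors are independent across all $s$ and all groups. Let $G$ have columns $\mathbf g_s$ with the last coordinate removed, padded to $L$ columns with independent copies.

The vectors $B^2v_s$ are also independent and standard Gaussian. Therefore $P=(\langle u_j',B^2v_s\rangle)_{j,s}$ is upper triangular, with independent standard normals above the diagonal. Its $s$-th diagonal entry is a chi variable with $n_2-s+1$ degrees of freedom. Likewise, $B^3$ is queried on a space of dimension at most $K$, and it is standard Gaussian in the Gram–Schmidt basis of those queries.

Pad all these arrays to their maximal sizes, and let $N_g$ be the number of entries of $\bar W_g$. Outside an event of probability $Cbe^{-K}$, every group satisfies

$$\max_s|\chi_s-\sqrt{n_1}|+\|\Gamma\|+\|P-\sqrt{n_2}I\|\le C\sqrt K,\qquad \|G\|\le\sqrt{N_g}+C\sqrt K, \tag{13}$$

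and, for all $x,x'$ in the span of its queries to $B^3$,

$$\big|n_3^{-1}\langle B^3x,B^3x'\rangle-\langle x,x'\rangle\big|\le\epsilon_0\|x\|\|x'\|,\qquad \epsilon_0=C\sqrt{K/n_2}. \tag{14}$$

**Step 2: the matrix $Y$ is a Gaussian observation.** At stage $l$, let $a_s^\circ=\langle z_l,v_s\rangle$. Then $\|a^\circ\|=\rho_l$ and $a=Pa^\circ/\sqrt{n_2}$. By (13), $\|a-a^\circ\|\le C\rho_l\sqrt{K/n_2}$. For small $c_1$ and large $p$, it follows that

$$\rho_l^2/2\le n_1\tau_g^2\le\rho_l^2/(1-\alpha). \tag{15}$$

Multiply (12) by $a_s/\sqrt{n_1}$, sum over $s$, and use $\sum_sa_s^\circ v_s=z_l$. By (13),

$$\big\|\tau_gY_g-\bar W_g-Ga/\sqrt{n_1}\big\|_F\le C\rho_l\sqrt{K/n_2}.$$

Now restore the group index. Let $\theta_g=a/\|a\|$, padded with zeros, and define

$$W_\tau=[\bar W_g/\tau_g]_g,\qquad Z_\theta=[G_g\theta_g]_g .$$

The matrix $W_\tau$ has rank at most $r$. The rounding of $\tau_g$ changes block $g$ of the noise by at most $\|G_g\|/p$, and $\sum_gN_g\le p^2$. Hence

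$$\|Y-W_\tau-Z_\theta\|_F\le C\sqrt{bK/\alpha}. \tag{16}$$

**Step 3: uniform denoising.** Both $\tau$ and $\theta$ depend on the data, so we need a bound that is uniform in them. First fix $\tau$, take $f$ from Theorem 1 for $W_\tau$, and put

$$F(Z)=\|f[W_\tau+Z]-W_\tau\|_F .$$

By (F1), $F$ is $J$-Lipschitz. For fixed unit vectors $\theta_g\in\mathbb R^L$, the matrix $Z_\theta$ is standard Gaussian, so $\mathbb EF(Z_\theta)\le\sqrt{(1+\alpha)D}$.

We bound the increments by an argument of Schechtman (2006). The vectors $\theta_g+\theta_g'$ and $\theta_g-\theta_g'$ are orthogonal, so $Z_{\theta+\theta'}$ and $Z_{\theta-\theta'}$ are independent. Given the former, $F(Z_\theta)-F(Z_{\theta'})$ is an odd $J$-Lipschitz function of the latter. It is therefore sub-Gaussian with parameter $J\max_g\|\theta_g-\theta_g'\|$.

In the metric $\max_g\|\theta_g-\theta'_g\|$, the product of spheres has covering numbers at most $(3/t)^{bL}$ for radii $t\le1$. Dudley's inequality gives

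$$\mathbb E\sup_\theta F(Z_\theta)\le\sqrt{(1+\alpha)D}+CJ\sqrt{bL}.$$

The supremum is $J$-Lipschitz in $(G_g)_g$. So, with probability at least $1-e^{-2bK}$,

$$\sup_\theta F(Z_\theta)\le\sqrt{(1+\alpha)D}+CJ\sqrt{bK}. \tag{17}$$

Take a union bound over all $\tau$ whose entries are powers of $1+1/p$ with $\sqrt{n_1}\tau_g\in[\sigma/2,4e^{2D}\sigma]$. There are at most $(Cp^3)^b$ of them. Together with Step 1, the total failure probability is at most $e^{-K/2}\le e^{-cD/b}$.

**Step 4: the least squares fit.** Suppose that $\rho_l\le2e^{2D}\sigma$ in every group. By (15), the current $\tau$ is covered by the union bound. Let $M^\circ$ be the orthogonal projection of $W_\tau$ onto $\mathcal S(Y)$. Since $f[Y]\in\mathcal S(Y)$, (16), (17) and (F1) give

$$\|M^\circ-W_\tau\|_F\le\sqrt{(1+\alpha)D}+CJ\sqrt{bK/\alpha}\le(1+\alpha)\sqrt D$$

for small $c_1$.

Stack over the groups the vectors $(\bar W_g/\tau_g-M_g^\circ,\ \sigma/\tau_g)$ to form $x$, and the vectors $(M_g-M_g^\circ,\ 0)$ to form $x'$. Then $x\perp x'$. By (15), $\|x\|^2\le4D+2bn\le6bn$.

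Let $B$ be the block-diagonal matrix with blocks $B_g^3$. The normal equations of step 4 give $\|Bx'\|^2=\langle Bx',Bx\rangle$. Summing (14) over the groups yields

$$(1-\epsilon_0)\|x'\|^2\le\epsilon_0\|x'\|\|x\| .$$

Thus $\|x'\|\le C\sqrt{bK/\alpha}\le\alpha\sqrt D$, and

$$\sum_g\frac{\|\Delta_g^{(l+1)}\|_F^2}{\tau_g^2}=\|M-W_\tau\|_F^2\le(1+2\alpha)^2D .$$

By (15), the bound $n_1\ge(1-2\alpha)n$, and the choice of $\alpha$, this implies (3).

It remains to verify the supposition by induction. Assumption 1 gives $\rho_0\le2e^D\sigma$. Whenever (3) holds, $D\le bn$ implies $\rho_{l+1}^2\le3b\rho_l^2$. Finally, $(3b)^{L/2}\le e^{bL}\le e^D$. ∎

### Proof of Theorem 3

For $b=1$, (3) reads $\|\Delta^{(l+1)}\|_F^2\le q(\|\Delta^{(l)}\|_F^2+\sigma^2)$. Iterating gives (4).

For $b=m$, let $\rho_{l,i}^2=\|\Delta_i^{(l)}\|^2+\sigma^2$. By $\log t\le t-1$ and (3),

$$\sum_i\log\frac{\rho_{l+1,i}^2}{\rho_{l,i}^2}\le mq-\sum_i\frac{\|\Delta_i^{(l)}\|^2}{\rho_{l,i}^2}.$$

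Sum over $l$. Since $\rho_{L,i}\ge\sigma$, the left-hand side telescopes to at least $-\sum_i\log(1+\|\bar W_i\|^2/\sigma^2)$. Jensen's inequality gives (5). ∎

### Proof of Theorem 4

Here constants may depend on $\varepsilon$. The added noise has standard deviation $\sigma'=e^{-D/2}|y_0|$, where $y_0\sim\mathcal N(0,\|\bar W\|_F^2)$. With probability at least $1-2e^{-D/2}$,

$$e^{-D}\|\bar W\|_F\le\sigma'\le e^{-D/4}\|\bar W\|_F .$$

Condition on such a $y_0$. For small $c$ and large $p_0$, Theorem 2 applies to the other $n-1$ samples, and $q\le1-\varepsilon/4$. Write $s=s_r(\bar W)$, so that $\|\bar W\|_F^2\le p\kappa^2s^2$. By (4),

$$\|\hat W^{(L)}-\bar W\|_F^2\le\Big((p\kappa)^{-6}+\tfrac4\varepsilon e^{-D/2}\Big)p\kappa^2s^2\le s^2/p^4 .$$

Let $\bar U,\bar V$ hold the top $r$ singular vectors of $\bar W$. Consider the function that is $0$ below $s/3$, is $1$ above $2s/3$, and is linear in between. Applied to singular values, it maps $\bar W$ to $\bar U\bar V^T$ and, by Weyl's inequality, $\hat W^{(L)}$ to $\hat U\hat V^T$. So (F1) gives

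$$\|\hat U\hat V^T-\bar U\bar V^T\|_F\le3/p^2 .$$

For a matrix $H$, let $H_\perp=(I-\bar U\bar U^T)H(I-\bar V\bar V^T)$. Then $H-H_\perp$ lies in the tangent space at $\bar W$, a fixed space of dimension $D\le n/(1+\varepsilon)$. With probability $1-e^{-\Omega(n)}$, the smallest singular value of $A$ on that space is at least $\sqrt n/C$, and $\|A\|\le2(\sqrt n+p)$. Since $n\ge p$, every $H$ with $AH=0$ then satisfies

$$\|H\|_F\le C\sqrt p\,\|H_\perp\|_F .$$

The subgradient inequality for the trace norm states that

$$\|\bar W+H\|_*\ge\|\bar W\|_*+\langle\bar U\bar V^T,H\rangle+\|H_\perp\|_* .$$

So moving from $\bar W$ to any other feasible point $\bar W+H$ increases the objective of (2) by at least

$$\|H_\perp\|_*-3p^{-2}\|H\|_F\ge\big(1-3Cp^{-3/2}\big)\|H_\perp\|_F>0 .$$

Hence $\bar W$ is the unique solution. ∎
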